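# Bin types versus fragmentations: tight waste bounds for Variable Size Bin Packing with Item Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** Wasted capacity in bin packing can be reduced by offering more bin sizes or by splitting more items. We determine the exchange rate between the two when the cost of a bin is its capacity, every size is available in unlimited supply, and every item fits in the largest bin. Suppose that $t$ sizes may be chosen and that $\varphi<1$ fragmentations per item are allowed on average, and let $h=\lfloor 1/(1-\varphi)\rfloor$. For fixed $\varphi$, we prove that the best asymptotic worst-case relative waste is $\Theta(t^{-h})$ if the sizes are chosen in advance, and $\Theta\big(t^{-(2h-1)}(\log t)^{-(h-1)}\big)$ if they are chosen after seeing the items. For a fixed number $t\ge2$ of sizes chosen in advance, it is $\Theta(h^{-t})$ as $\varphi\to1$. The main tool is a matching theorem for arbitrary measures on finite abelian groups.

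**Keywords** Bin Packing · Item Fragmentation · Variable Size · Assortment · Additive Bases

## 1 Introduction

The *Bin Packing Problem (BPP)* asks for an assignment of weighted items to as few bins as possible. Some of the capacity paid for usually stays empty, and two extensions of the model reduce this loss. One offers bins of several sizes [6]. The other, the *BPP with Item Fragmentation (BPPIF)*, allows items to be split among bins [10].

Approximation algorithms for BPPIFs are given in [9,10,13], and exact methods in [4]. Carli et al. [2] combine several sizes with a limit on the cuts of each item, and compare the effects of the two parameters experimentally. Casazza [3] studies the *Variable Cost and Size BPPIF (VCSBF)*, which has a global fragmentation budget. He shows that its solutions can be described by *chains*, that is, sets of bins that pool their capacities.

These works take the bin types as given. Choosing them is the *assortment problem*, which has a long history without fragmentation [11,14]. We ask what a bin type is worth once chains can be formed: *how little waste can be guaranteed with $t$ well-chosen types and a given fragmentation budget?* We have found no earlier treatment of this question.

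We assume costs equal to capacities, unlimited supplies, and items no larger than the largest bin. As in the experiments of [3], the budget is a fraction $\varphi<1$ of the number of items. We measure the worst-case ratio of waste to total weight as the latter tends to infinity. With $h=\lfloor1/(1-\varphi)\rfloor$, we prove that:

- for fixed $\varphi$ and $t$ types chosen in advance, the best ratio is $\Theta(t^{-h})$ (Theorem 1);
- for fixed $t\ge2$ types chosen in advance and $\varphi\to1$, it is $\Theta(h^{-t})$ (Theorem 2);
- for fixed $\varphi$ and $t$ types chosen for the given items, it is $\Theta\big(t^{-(2h-1)}(\log t)^{-(h-1)}\big)$ (Theorem 4, our main result).

The exponents thus jump at $\varphi=1/2,2/3,3/4,\dots$ For instance, when $\varphi<1/2$, relative waste $\varepsilon$ requires $\Theta(1/\varepsilon)$ types whether or not the items are known. At $\varphi=1/2$ this falls to $\Theta(\varepsilon^{-1/2})$ for unknown items, and to $\Theta\big((\varepsilon\log(1/\varepsilon))^{-1/3}\big)$ for known ones.

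The closest mathematical work concerns additive bases. The catalogues of Theorems 1 and 2 use the classical digit construction for the postage stamp problem [12]. The lower bound of Theorem 4 adapts the counting method of Erdős and Newman [5]. Its upper bound borrows from Alon, Bukh and Sudakov [1] the idea of serving several targets with one new basis element. In [1,5] the targets are prescribed, whereas ours are sums of items and must be chosen together with the basis. To choose them we use soft covering [7,15] and a pointwise form of the monotonicity of entropy increments [8]. We prove the versions of these tools that we need.

Section 2 defines the model. Sections 3 and 4 treat catalogues chosen before and after the items are known. Section 5 explains the assumption on costs, and Section 6 concludes.

## 2 Modeling

### 2.1 Catalogues and waste

Let $I$ be a set of $n$ items with real weights in $(0,1]$ and total weight $w(I)$. A *catalogue* is a finite set $Q\subset(0,1]$ with $1\in Q$. For each $q\in Q$, arbitrarily many bins of capacity and cost $q$ are available. An item placed in $r$ bins counts for $r-1$ fragmentations.

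Given $\varphi\in[0,1)$, let $\operatorname{waste}(I,Q)$ be the minimum cost of a packing with at most $\varphi n$ fragmentations, minus $w(I)$. For these costs, $w(I)$ is also the bound given by the continuous relaxations of the compact and chain formulations in [3]. Define

$$
\omega(t,\varphi)=\inf_{|Q|\le t}\ \limsup_{w(I)\to\infty}\frac{\operatorname{waste}(I,Q)}{w(I)},
\qquad
\omega^*(t,\varphi)=\limsup_{w(I)\to\infty}\ \inf_{|Q|\le t}\frac{\operatorname{waste}(I,Q)}{w(I)} .
$$

Throughout, $h=\lfloor1/(1-\varphi)\rfloor$, so that

$$\frac{h-1}{h}\le\varphi<\frac{h}{h+1}.\tag{1}$$

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

### 2.2 Chains

Join each item to the bins that contain a part of it. A *chain* is a connected component of the resulting graph on the items and the open bins. Its waste is its capacity minus its weight.

**Observation 1 ([3,10])** *A chain with $k$ bins has at least $k-1$ fragmentations. Conversely, any items can be packed into any $k$ bins of sufficient total capacity with at most $k-1$ fragmentations.*

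Indeed, a connected graph on $j$ items and $k$ bins has at least $j+k-1$ edges. For the converse, fill the bins one after another.

In all upper bounds we first merge pairs of items of total weight at most 1, as long as possible. At most one resulting item weighs $1/2$ or less, and it receives a unit bin. We call the others *bundles*. There are at most $\min\{n,2w(I)\}$ of them. Observation 1 and (1) give:

**Observation 2** *The budget is respected if each bundle either receives its own bin, or belongs to a group of $h$ bundles that is packed as in Observation 1 into at most $h$ bins.*

For lower bounds, (1) lets us fix $\kappa\in(0,1/(h+1))$, depending only on $\varphi$, such that

$$\beta=1-\frac{\varphi\,(h+1)}{h(1-\kappa)}>0 .$$

Call a chain *short* if it has at most $h$ bins and at most $h$ items.

**Lemma 1** *If all weights lie in $[1-\kappa,1]$, then every feasible packing has at least $\beta n$ items in short chains.*

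*Proof* A chain with $k$ bins has at most $k/(1-\kappa)$ items. If $k\le h$, this is less than $h+1$ and the chain is short. If $k>h$, the chain has at least $(1-\kappa)h/(h+1)$ fragmentations per item. The budget allows at most $(1-\beta)n$ items in such chains. □

## 3 Catalogues fixed in advance

**Theorem 1** *For fixed $\varphi\in[0,1)$ and $t\to\infty$, $\ \omega(t,\varphi)=\Theta(t^{-h})$.*

*Proof* Let $b=\lfloor t/(2h)\rfloor\ge2$. Form groups of $h$ bundles, and give unit bins to the fewer than $h$ bundles left. A group weighs $h-X$ with $0\le X<h/2$. Expand

$$2X=\ell+\sum_{i=1}^h a_ib^{-i}+\varepsilon,$$

with integers $0\le\ell<h$ and $0\le a_i<b$, and with $0\le\varepsilon<b^{-h}$. Give the $i$-th bin capacity $1-a_ib^{-i}/2$, reduced by a further $1/2$ if $i\le\ell$. These capacities come from a fixed catalogue of at most $2hb$ sizes, and the group wastes $\varepsilon/2$. Observation 2 gives the upper bound.

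Now let $|Q|\le t$. The ratio of the capacity of a short chain to its number of items takes at most $h(t+1)^h$ values. Some open subinterval of $[1-\kappa,1]$ of length $g=\kappa/(h(t+1)^h+1)$ avoids all of them. Let every item have the midpoint of this subinterval as its weight. A short chain then wastes at least $g/2$ per item, so by Lemma 1 the total waste is at least $\beta ng/2$. □

The choice of sizes matters. For the equally spaced catalogue $\{1/t,2/t,\dots,1\}$, all these ratios are multiples of $1/(h!\,t)$, and the same argument gives relative waste $\Omega(1/t)$ for every fixed $\varphi$.

In the opposite regime, $t$ and $h$ exchange roles.

**Theorem 2** *For fixed $t\ge2$ and $\varphi\to1$, $\ \omega(t,\varphi)=\Theta(h^{-t})$.*

*Proof* Let $b=\lfloor h/(2t-2)\rfloor\ge2$, and use the capacities $1$ and $1-b^{-i}$ for $i\in[t-1]$. Form groups of $h$ bundles as before. A group of weight $W>h/2$ receives $k=\lceil W\rceil\le h$ bins. Of these, $a_i$ have capacity $1-b^{-i}$, where $a_i$ is the $i$-th digit of $k-W$ in base $b$, and the others have capacity 1. This is possible because $\sum_{i<t}a_i\le h/2<k$. The group wastes less than $b^{-(t-1)}$, which proves the upper bound.

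For the lower bound, let $K=8h$, so that $1-\varphi\ge4/K$. Take items of weight $1-x$, where $0<x\le1/(2K)$ is chosen below. Say that a chain with $j$ items and $k$ bins *saves* $j-k+1$. By Observation 1, the savings total at least $4n/K$.

Since $k\ge j(1-x)$, a chain with $j>K$ saves at most $jx+1\le2j/K$. A chain with $j\le K$ has $k\ge j$. Hence at least $2n/K$ chains have $j=k\le K$. Call $1-q$ the *deficit* of a bin of capacity $q$. Each of these chains wastes $jx$ minus the sum of its deficits, so it uses no deficit above $Kx$.

Put $x_r=(2K)^{-r}$ for $r\in[t-1]$. The $t-1$ intervals $(x_r/2,Kx_r]$ are disjoint, and $Q$ has at most $t-1$ nonzero deficits. If the $r$-th interval contains none of them, take $x=x_r$. Each of our chains then wastes at least $x_r/2$.

Otherwise there is exactly one nonzero deficit $y\le Kx_{t-1}$, and $y>x_{t-1}/2$. Let

$$z=\frac{y}{\lceil y/x_{t-1}\rceil}\in(x_{t-1}/2,\,x_{t-1}],\qquad x=z\Big(1-\frac1{2K}\Big).$$

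The waste of each of our chains is an integer multiple of $z$ minus $jz/(2K)$. Being nonnegative, it is at least $z/2$. In both cases the total waste is at least $(2n/K)\,x_{t-1}/4=n(16h)^{-t}$. □

## 4 Catalogues chosen for the items

The hard instances of Section 3 have a single weight, so they cause no waste if the catalogue is chosen afterwards. We first construct instances that are hard for all catalogues at once. We then prove a matching upper bound for every instance.

### 4.1 Lower bound

**Lemma 2** *For fixed $\varphi\in[0,1)$ and $t\to\infty$, $\ \omega^*(t,\varphi)=\Omega\big(t^{-(2h-1)}(\log t)^{-(h-1)}\big)$.*

*Proof* Set

$$d=\Big\lceil\frac{6h^2t\log t}{\beta}\Big\rceil,\quad r=\Big\lceil\frac{\beta d}{2h}\Big\rceil,\quad L=(d+1)^h(t+1)^h,\quad\varepsilon=\frac{\kappa r}{6(h+1)L}.$$

Then $\varepsilon=\Theta\big(t^{-(2h-1)}(\log t)^{-(h-1)}\big)$. Draw $w_1,\dots,w_d$ independently and uniformly from $[1-\kappa,1]$.

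A *relation* is a pair of nonempty multisets, $U$ from $[d]$ and $V$ from $[t]$, each of size at most $h$. There are at most $L$ relations. A vector $q\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}^t$ *satisfies* the relation if

$$0\le\sum_{j\in V}q_j-\sum_{i\in U}w_i\le(h+1)\varepsilon .$$

A set of relations is *triangular* if it can be ordered so that each $U$ contains an index absent from all earlier ones.

A fixed $q$ satisfies a fixed triangular set of $r$ relations with probability at most $((h+1)\varepsilon/\kappa)^r$. To see this, condition on all weights except the new one in the last relation, and use induction. Thus the probability that some $q$ satisfies some such set is at most

$$\Big(\frac2\varepsilon\Big)^t\Big(\frac{3L}{r}\Big)^r\Big(\frac{(h+1)\varepsilon}{\kappa}\Big)^r=\Big(\frac2\varepsilon\Big)^t2^{-r}.$$

This is less than 1 for large $t$, because $\log(2/\varepsilon)\le2h\log t$ and $r\ge3ht\log t$. Fix weights for which the event fails. For any multiple $n$ of $d$, take $n/d$ items of each weight $w_i$.

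Consider any catalogue with at most $t$ sizes and any feasible packing. Let $q$ list the capacities rounded up to multiples of $\varepsilon$, with repetitions if needed. Each short chain of waste at most $\varepsilon$ yields a relation satisfied by $q$. Together these relations involve fewer than $\beta d/2$ indices of $[d]$, since otherwise we could select $r$ of them greedily to form a triangular set.

Hence fewer than $\beta n/2$ items lie in such chains. By Lemma 1, at least $\beta n/(2h)$ short chains waste more than $\varepsilon$ each. □

### 4.2 Samplers and matchings

In this subsection and the next, $G$ is an abelian group of order $N$, and all constants depend only on $h$. For $Y\subseteq G$, let $hY$ be the set of sums of $h$ elements of $Y$, with repetitions allowed. For functions on $G$, write $\langle f,g\rangle=\sum_sf(s)g(s)$ and $\|f\|^2=\langle f,f\rangle$.

Given a nonnegative measure $\nu$ on $G$, a *$Y$-matching* is a function $f:G^h\to\mathbb R_{\ge0}$, supported on tuples whose sum lies in $hY$, such that

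$$\sum_{x\in G^h}f(x)\,|\{l:x_l=e\}|\le\nu(e)\qquad\forall e\in G.$$

Its *value* is $\sum_xf(x)$, and it *covers* mass equal to $h$ times its value. In the application, $\nu$ describes the items, $Y$ the bin types, and $f$ a fractional choice of chains.

Let $\pi$ be a probability distribution on $G$. A *$\theta$-sampler of size $u$* for $\pi$ is a random pair $(Y,\mu)$, where $Y\subseteq G$ is nonempty and $\mu$ is a nonnegative measure supported on $hY$, such that $\mathbb E|Y|\le u$, $\mathbb E\mu=\pi$, and

$$\mathbb E\langle g,\mu\rangle^2\le4\quad\text{for all }g:G\to[0,\theta]\text{ with }\langle g,\pi\rangle\le1.\tag{2}$$

For a probability distribution $\nu$, let $X_1,\dots,X_h$ be independent with law $\nu$, and let $S$ be their sum. Let $P_i$ be the law of $X_1+\dots+X_i$, with $P_0(0)=1$.

**Lemma 3** *Let $\mathcal E\subseteq(\operatorname{supp}\nu)^h$ be an event of probability at least $p>0$ on which*

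$$P_{h-1}(S-X_l)\le\theta\,\pi(S)\qquad\forall l\in[h].\tag{3}$$

*If $\pi$ has a $\theta$-sampler of size $u$, then there are a nonempty set $Y$ and a $Y$-matching of value at least $p^2|Y|/(16h^2u)$.*

*Proof* For $x\in\mathcal E$ with sum $s$, put $f(x)=\frac{\mu(s)}{\pi(s)}\prod_l\nu(x_l)$, and put $f=0$ elsewhere. The expected total of $f$ is at least $p$.

Fix $e\in\operatorname{supp}\nu$ and $l\in[h]$. The tuples with $x_l=e$ have total weight $\nu(e)\Lambda_{e,l}$, where $\Lambda_{e,l}=\langle g,\mu\rangle$ and

$$g(s)=\Pr(\mathcal E,\ S=s\mid X_l=e)/\pi(s),$$

with $0/0=0$. The numerator is at most $P_{h-1}(s-e)$, so $g\le\theta$ by (3). Also $\langle g,\pi\rangle\le1$. Hence $\mathbb E\Lambda_{e,l}^2\le4$.

Let $B=8h/p$, and discard every tuple $x$ with $\Lambda_{x_l,l}>B$ for some $l$. The expected loss is at most $\sum_{e,l}\nu(e)\,\mathbb E\Lambda_{e,l}^2/B\le p/2$. Dividing the remaining weights by $hB$ gives a $Y$-matching of expected value at least $p^2/(16h^2)$. Since $\mathbb E|Y|\le u$, some outcome is as claimed. □

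The empirical measure of $\theta$ pairwise independent samples from $\pi$ satisfies (2), with 2 in place of 4. This gives two simple samplers.

**Observation 3** *Let $a,m$ be positive integers. (i) Every distribution has an $a$-sampler of size $a+1$. (ii) The uniform distribution has an $m^h$-sampler of size $hm$.*

For (i), let $Y$ consist of $0$ and $a$ independent samples. For (ii), let $Y$ consist of $h$ lists of $m$ independent uniform elements. The $m^h$ sums with one term from each list are uniform and pairwise independent.

The logarithmic factor in our bound comes from a third sampler, in which one new element of $Y$ produces $k$ samples.

**Lemma 4** *Let $h\ge2$, let $a,b,k,v$ be positive integers, and let $A$ satisfy*

$$A\ge1+N\|\pi\|^2/b^{h-2},\qquad(1+A/v)^k\le A .$$

*Then $\pi$ has an $ak$-sampler of size $a+kv+(h-2)b$.*

*Proof* Draw $h-2$ lists of $b$ independent uniform elements. Let $\tau$ be the empirical measure of the $b^{h-2}$ sums with one term from each list; for $h=2$ it is the unit mass at 0. Write $\tilde f(s)=\sum_z\tau(z)f(s+z)$. Pairwise independence gives $\mathbb E\|\tilde\pi\|^2\le\|\pi\|^2/b^{h-2}+1/N$. Fix lists for which $N\|\tilde\pi\|^2\le A$.

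Next draw independent uniform elements $y_{l,j}$ for $l\in[k]$ and $j\in[v]$. A *star* $\xi$ consists of a centre $y\in G$, indices $j_1,\dots,j_k\in[v]$, and elements $z_1,\dots,z_k\in\operatorname{supp}\tau$. Its *tips* and its *intensity* are

$$s_l=y+y_{l,j_l}+z_l,\qquad\gamma(\xi)=N^{k-1}v^{-k}\prod_{l=1}^k\tau(z_l)\pi(s_l).$$

The tips of a fixed star are independent and uniform. Therefore, for every function $\Phi$ on $G^k$,

$$\mathbb E\sum_\xi\gamma(\xi)\,\Phi(s_1,\dots,s_k)=\mathbb E\,\Phi(Z_1,\dots,Z_k),\tag{4}$$

where the $Z_l$ are independent with law $\pi$.

Given the $y_{l,j}$, select each star independently a Poisson number of times, with mean $a\gamma(\xi)$. Each selection adds mass $1/(ak)$ to $\mu$ at each of its tips. Let $Y$ consist of the fixed lists, the $y_{l,j}$, and the selected centres. Then $\mu$ is supported on $hY$. By (4), $\mathbb E\mu=\pi$ and the expected number of selections is $a$. It remains to prove (2).

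Let $0\le g\le ak$ and $\langle g,\pi\rangle\le1$. By (4), the conditional variance of $\langle g,\mu\rangle$ given the $y_{l,j}$ has expectation

$$\frac1a\,\mathbb E\Big(\frac1k\sum_lg(Z_l)\Big)^2\le\frac1a\Big(1+\frac{ak}{k}\Big)\le2 .$$

The conditional mean is the average of $T_l=\sum_\xi\gamma(\xi)g(s_l)$ over $l\in[k]$. By convexity and symmetry, it suffices to show $\mathbb ET_1^2\le2$.

Put $f_1=\widetilde{g\pi}$, and $f_l=\tilde\pi$ for $l>1$. Each $f_l$ has mass at most 1, and $T_1$ is the average over $j\in[v]^k$ of

$$H_j=N^{k-1}\sum_y\prod_lf_l(y+y_{l,j_l}).$$

Let $c_l(z)=N\sum_sf_l(s)f_l(s+z)$. If $j$ and $j'$ agree exactly on the coordinates in $D$, independence gives

$$\mathbb E\,H_jH_{j'}\le\frac1N\sum_z\prod_{l\in D}c_l(z).$$

Each $c_l$ has average at most 1, and $c_l\le A$ for $l>1$ by Cauchy–Schwarz. The right side is thus 1 for $D=\emptyset$, and at most $A^{|D|-1}$ otherwise. At most a fraction $v^{-|D|}$ of the pairs $(j,j')$ agree exactly on $D$. Hence

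$$\mathbb ET_1^2\le1+(1+A/v)^k/A\le2.\qquad\square$$

### 4.3 Matching an arbitrary measure

We now show that one of the three samplers suits any given distribution $\nu$. For nonempty $J\subseteq[h]$ and $l\in J$, define

$$S_J=\sum_{j\in J}X_j,\qquad R_{J,l}=\frac{P_{|J|-1}(S_J-X_l)}{P_{|J|}(S_J)},\qquad R=\min_{J\ne\emptyset}\ \max_{l\in J}R_{J,l}.$$

The ratio $R_{J,l}$ measures how much the sum $S_J$ reveals about $X_l$.

**Lemma 5** *For all nonempty $J\subseteq[h]$, $l\in J$ and $\theta>0$:*

*(a) $P_{|J|}(S_J)\le R^{-|J|}$;*

*(b) $\mathbb E\,[R_{[h],l}/R_{J,l}]\le1$;*

*(c) $\Pr(R\le\theta)\le2^h\theta$.*

*Proof* Some $l\in J$ has $R_{J,l}\ge R$. Deleting it and using induction proves (a).

Let $\nu_J(\cdot\mid s)$ be the law of $X_l$ given $S_J=s$. By Bayes' rule, $R_{J,l}=\nu_J(X_l\mid S_J)/\nu(X_l)$. Since $S-S_J$ is independent of $(X_j)_{j\in J}$, the law of $X_l$ given both $S_J$ and $S$ is still $\nu_J(\cdot\mid S_J)$. Under this conditioning, the expectation of $R_{[h],l}/R_{J,l}$ is at most $\sum_e\nu_{[h]}(e\mid S)=1$. This proves (b).

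In the same way, $\mathbb E[1/R_{J,l}]\le\sum_e\nu(e)=1$. Markov's inequality and a union bound over $J$ give (c). □

Let

$$M(N)=\big(N/(\log 2N)^{h-1}\big)^{1/(2h-1)} .$$

**Theorem 3** *Fix $h\ge1$. For every nonnegative measure $\nu$ on an abelian group $G$ of order $N$, there are a set $Y\subseteq G$ of size $O(M(N))$ and a $Y$-matching that covers at least $3/4$ of the mass of $\nu$.*

*Proof* If $h=1$, or if $N$ is bounded by a constant, take $Y=G$ and use the tuples $(e,\dots,e)$. Otherwise let $m$ be the least positive integer such that

$$N\le m^hd^{h-1},\qquad\text{where }d=m\log m .$$

Then $m=O(M(N))$, and we may assume that $m$ is large.

It suffices to find, for every probability distribution $\nu$, a nonempty $Y$ and a $Y$-matching of value $\Omega(|Y|/m)$. Indeed, apply this repeatedly to the normalized uncovered measure, as long as more than a quarter of the original mass remains. Each step covers a fraction $\Omega(|Y|/m)$ of the original mass. So the process ends, and the union of the sets used has size $O(m)$.

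*Case 1: $\Pr(R>d)\ge1/2$.* On this event, Lemma 5(a) gives

$$P_{h-1}(S-X_l)\le d^{-(h-1)}\le m^h/N\qquad\forall l\in[h].$$

Apply Lemma 3 with $\pi$ uniform and the sampler of Observation 3(ii).

*Case 2: $\Pr(R\le d)>1/2$.* Choose $\lambda\in\{1,2,4,\dots\}$ maximizing $\lambda^{1/h}\Pr(R\le d/\lambda^4)$. The maximum exists by Lemma 5(c). With $\theta_0=d/\lambda^4$, we have

$$\Pr(R\le\theta_0)\ge\tfrac12\lambda^{-1/h},\qquad\Pr(R\le\theta_0/\rho^4)\le\rho^{-1/h}\quad(\rho=1,2,4,\dots).\tag{5}$$

The first inequality and Lemma 5(c) give $\lambda^3\le2^{h+1}d$. In particular, $\lambda^2\le m$ for large $m$.

*Choosing the event.* Put $p=2^{-h(h+1)}/(3\lambda)$, and call $J$ *good* if $\max_{l\in J}R_{J,l}\le\theta_0$. By (5) and symmetry, there is an $i$ such that $[i]$ is good with probability at least $2^{-h-1}\lambda^{-1/h}$.

Consider the sets $[i-1]\cup\{j\}$ for $j=i,\dots,h$. Given $X_1,\dots,X_{i-1}$, the events that they are good are independent and equally likely. By Jensen's inequality, they all occur with probability at least $(2^{-h-1}\lambda^{-1/h})^h=3p$.

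For each $l\in[h]$, fix one of these sets, $J(l)$, that contains $l$. By Lemma 5(b) and Markov's inequality, with probability at least $1-p$ we have $R_{[h],l}\le(h/p)R_{J(l),l}$ for all $l$. Finally, let $\rho$ be the power of two in $[p^{-h},2p^{-h})$. By (5), $R>\theta_0/\rho^4$ with probability at least $1-p$.

Let $\mathcal E$ be the intersection of these three events, so that $\Pr(\mathcal E)\ge p$. On $\mathcal E$, using Lemma 5(a) for the second bound,

$$R_{[h],l}\le\theta:=\frac{h\theta_0}{p}=O\Big(\frac d{\lambda^3}\Big)\quad\forall l,\qquad P_h(S)\le\sigma:=\Big(\frac{\rho^4}{\theta_0}\Big)^h\le\frac{(2\lambda)^C}{d^h},$$

for a constant $C$.

Obtain $\pi$ from $P_h$ by removing the mass of all points with $P_h>\sigma$ and spreading it uniformly over $G$. Then (3) holds on $\mathcal E$, and $\|\pi\|^2\le\sigma+1/N$. Since $p=\Omega(1/\lambda)$, Lemma 3 completes the proof once we find a $\theta$-sampler for $\pi$ of size $O(m/\lambda^2)$.

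*Choosing the sampler.* Put $b=\lceil m/\lambda^2\rceil$ and $v=\lceil m/(\lambda\log m)\rceil$. For a constant $C'\ge1$,

$$1+\frac{N\|\pi\|^2}{b^{h-2}}\le2+(2\lambda)^C\lambda^{2h-4}\frac m{\log m}\le A:=\big((2\lambda)^{C'}-1\big)v .$$

Let $\eta=1/(8C')$. If $\lambda\ge\eta\log m$, then $\theta=O(m/\lambda^2)$ and Observation 3(i) provides the sampler.

Otherwise let $k=\lceil\eta\log m/\lambda\rceil\le2\eta\log m/\lambda$ and $a=\lceil\theta/k\rceil$. Since $\log(2\lambda)\le2\lambda$, for large $m$ we have

$$(1+A/v)^k=(2\lambda)^{C'k}\le m^{4C'\eta}=\sqrt m\le v\le A .$$

So Lemma 4 applies. We have $ak\ge\theta$, and each of $a$, $b$ and $kv$ is $O(m/\lambda^2)$, as required. □

### 4.4 From matchings to packings

**Theorem 4** *For fixed $\varphi\in[0,1)$ and $t\to\infty$,*

$$\omega^*(t,\varphi)=\Theta\Big(\frac1{t^{2h-1}(\log t)^{h-1}}\Big).$$

*Proof* The lower bound is Lemma 2. For the upper bound, we pack the bundles in phases.

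*A phase of precision $N$*, where $N$ is a power of two, works as follows. Temporarily round the weight of each unpacked bundle up to the nearest number $1-x/N$ with $x$ an integer. Thus $0\le x<N/2$. Bundles with $x=0$ receive unit bins. Divide the others into classes $\Delta\le x<2\Delta$, where $\Delta\le N/4$ is a power of two.

Within a class, the residue of $x$ modulo $\Delta$ determines $x$. Apply Theorem 3 in $\mathbb Z/\Delta\mathbb Z$, with $\nu$ counting the bundles of each residue. We obtain $Y\subseteq\{0,\dots,\Delta-1\}$ and a $Y$-matching $f$. For each tuple, form as many groups of $h$ bundles as the integer part of its $f$-weight. The groups can be chosen disjoint, and they omit at most a quarter of the class plus $h\Delta^h$ bundles. Add to the catalogue the capacities

$$1-\frac{y+i\Delta}{N},\qquad y\in Y,\ i\in\{0,1,2\},$$

which all lie in $(1/4,1]$.

For a group with values $x_1,\dots,x_h$, there are $y_1,\dots,y_h\in Y$ and an integer $\ell$ with $\sum x_l-\sum y_l=\ell\Delta$. Since $h\Delta\le\sum x_l<2h\Delta$ and $0\le\sum y_l<h\Delta$, we have $0<\ell<2h$. Write $\ell=i_1+\dots+i_h$ with $i_l\in\{0,1,2\}$. The $h$ bins given by the pairs $(y_l,i_l)$ have total capacity equal to the rounded weight of the group.

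The phase therefore wastes less than $1/N$ per packed bundle. It adds $\sum_\Delta O(M(\Delta))=O(M(N))$ types, because $M(2\Delta)/M(\Delta)$ tends to $2^{1/(2h-1)}>1$.

Now run phases of precision $N,N/2,\dots,1$. The last one packs all remaining bundles, and the budget is respected by Observation 2. The total number of types is again $O(M(N))$. At most $2w(I)4^{-r}+O_{h,N}(1)$ bundles reach the phase of precision $N/2^r$. The total waste is thus at most

$$\sum_{r\ge0}2w(I)\,4^{-r}\,\frac{2^r}N+O_{h,N}(1)=\frac{4w(I)}N+O_{h,N}(1).$$

Hence $\omega^*(t,\varphi)\le4/N$ whenever $t$ exceeds a suitable constant times $M(N)$. This permits $N=\Omega\big(t^{2h-1}(\log t)^{h-1}\big)$. □

## 5 Economies of scale

The experiments in [3] use costs essentially proportional to $\sqrt q$. For such costs, no number of types brings the worst-case optimum arbitrarily close to the continuous bound. This is why we have taken costs equal to capacities.

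**Observation 4** *Fix $\varphi<1$. Let a bin of capacity $q$ cost $c(q)$, where $c$ is concave on $[0,1]$, $c(0)\ge0$, $c(1)=1$ and $c(1/2)>1/2$. There are $\delta>0$ and arbitrarily large item sets $I$ for which every feasible packing, with any catalogue, costs at least $(1+\delta)w(I)$.*

*Proof* By concavity, $c(q)-q\ge\alpha\min\{q,1-q\}$ for some $\alpha\in(0,1]$. So the cost of a chain exceeds its capacity by at least $\alpha$ times the distance of that capacity from $\mathbb Z$. By the triangle inequality, the cost exceeds the weight by at least $\alpha$ times the distance of the weight from $\mathbb Z$. If all items weigh $1-\kappa/2$, the latter distance is at least $\kappa/2$ for every short chain. Lemma 1 gives $\delta=\alpha\beta\kappa/(2h)$. □

## 6 Conclusions

For costs equal to capacities, unlimited supplies and items that fit in the largest bin, we determined how the best asymptotic worst-case waste decreases with the number of bin types, at every fixed fragmentation rate below one. The budget affects the order of decrease only through the chain length $h$ that it can sustain. Each additional unit of chain length gains a factor of order $t$ if the catalogue is fixed in advance, and of order $t^2\log t$ if it is chosen for the items.

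The results are asymptotic: their constants depend on the fixed parameter, and the additive term in the proof of Theorem 4 grows with $t$. It remains open how many items are needed before a tailored catalogue reaches that rate, and how $\omega^*(t,\varphi)$ behaves for fixed $t$ as $\varphi\to1$.
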